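# Averaged Newton-Like Methods Pass the Limiting Accuracy for Balanced Floating-Point Programs

Claude

*Autonomous unpublished manuscript*

**Summary.** A nonlinear system is given by a fixed program without branches, which is run with precision $\varepsilon$ and ordinary rounding to nearest even. Its data are inputs and may be varied. The program is assumed to be *balanced*; this holds, for instance, if it uses only $+,-,\times$ and dyadic constants and has no constant intermediate result. We prove that, for almost every point and direction, the mean of $T\le\varepsilon^{-1/3}$ neighbouring evaluations has an error of order $\varepsilon/T$, up to logarithmic factors. This leads to a locally convergent, randomized Newton-like method for which the term $\|J^{-1}\|\varepsilon$ in the classical limiting accuracy becomes $\|J^{-1}\|\varepsilon^{4/3}$ when $\|J^{-1}\|\le\varepsilon^{-2/3}$, again up to logarithmic factors. The results are asymptotic as $\varepsilon\to0$. No statistical hypothesis on the rounding errors is made.

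## 1. Introduction

Let $z$ be a solution of a system of $n$ equations in $n$ unknowns,

$$F(x)=0, \tag{1.1}$$

at which the jacobian matrix $J$ is nonsingular, and put $\beta=\|J(z)^{-1}\|$. A Newton-like method has the form

$$x_{k+1}=x_k-M_k^{-1}F(x_k),\qquad M_k\approx J(x_k). \tag{1.2}$$

Bus [3] attached a solvability number to such a method when it is run with precision $\varepsilon$. He concluded that, if this number is less than one, $z$ is found with a relative error of about $\varepsilon$. His analysis assumes that $F$ is computed with a small relative error. Near a zero, cancellation usually makes this assumption false.

If $F$ is only known to be computed with an absolute error of at most $\eta$, then the *limiting accuracy* is of order

$$\varepsilon\|z\|+\beta\eta. \tag{1.3}$$

See Woźniakowski [16], Ypma [17] and Tisseur [14], and for recent work Kelley [9] and Brisebarre et al. [2]. Under that hypothesis alone (1.3) cannot be improved, since two functions which differ by a constant of size $\eta$ may return the same values. For the same reason a zero with $\beta$ of order $\eta^{-1/2}$ may be undetectable: compare $x^2-\eta/2$ with $x^2+\eta/2$. In working precision $\eta$ is of order $\varepsilon$, and the standard remedy is to evaluate $F$ in a higher precision.

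We show that both limits can be passed by calling the given program in its own precision, without looking inside it. Let $\varepsilon=2^{-p}$. We require the program to be balanced (Definition 3.2), and we require that the data of the problem can be varied along with the unknowns. For a fixed balanced program, inputs in a compact set and large $p$, we prove the following.

1. For almost every point $y$ and direction $\omega$, the mean of the computed values at $y+t\varepsilon\omega$, $t=-T,\ldots,T$, differs from the exact value at $y$ by
$$O\bigl(\varepsilon(\log T)^A/T\bigr),\qquad 2\le T\le\varepsilon^{-1/3}, \tag{1.4}$$
where $A$ is a constant (Theorem 3.5). A randomized combination of such means has error $p^{O(1)}\varepsilon/T$ with high probability at every point (Theorem 3.7). Independent random errors would give only $\varepsilon/\sqrt T$.

2. A Newton-like method without derivatives, started at a distance from $z$ which is a small multiple of $1/\beta$, attains with probability $1-O(p\varepsilon)$ the accuracy
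$$\varepsilon\|z\|+p^{O(1)}\beta\,\varepsilon^{4/3}, \tag{1.5}$$
provided $\beta\le\varepsilon^{-2/3}/p^{O(1)}$. If $\beta\le\varepsilon^{-1/3}/p^{O(1)}$, it attains the accuracy $\varepsilon(\|z\|+o(1))$ with $p^{O(1)}\beta$ runs of the program (Corollary 4.4).

In the latter range the accuracy asserted by Bus is therefore reached without his assumption on relative errors. Section 5 shows that the rate $1/T$ is the best possible for arithmetic means. It also shows that (1.4) can fail if the program is not balanced or if the data are held fixed.

Averaging over perturbed evaluations was proposed for numerical differentiation by Liptaj [11], on statistical and experimental grounds. That rounding errors have mean zero is a hypothesis in the analysis of Higham and Mary [8], and a theorem if the arithmetic is changed to stochastic rounding [4]. For deterministic rounding, the closest results known to us are those of Vladimirov [15], who extends work of Voevodin, and of Diamond and Vladimirov [5]. They prove asymptotic independence and uniform distribution of quantization errors under nonresonance conditions. We take from this work the idea of describing rounding errors by a function on a torus. Nonresonance is not available here, because every addition gives an integer relation between intermediate results. Discrepancy estimates were used by Güntürk [7] to bound the averaged error of a single sigma-delta quantizer.

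The main difficulty is the rate in (1.4). We have to count the points of an arithmetic progression on a torus which fall into certain polytopes. Logarithmic error bounds are known for boxes and almost every step (Schmidt [12]), and for a fixed polytope and almost every lattice (Skriganov [13]). In our problem the step is confined to a submanifold, and the polytopes move with it and have faces parallel to it. Section 2 treats this situation by means of the nondivergence theorem of Kleinbock and Margulis [10].

The exponents $1/3$, $2/3$ and $4/3$ are the same for all balanced programs. The constants and the powers of the logarithms depend on the program and are not made explicit. We make no claim about efficiency at any particular wordlength.

## 2. Analysis of Progressions on a Torus

In this section $\Omega\subset\mathbb R^s$ is open and connected, and $K_0\subset\Omega$ is compact. We write $|\cdot|$ for the euclidean norm, $\operatorname{mes}$ for Lebesgue measure, and $\langle t\rangle$ for the distance from $t$ to the nearest integer. "Analytic" means real analytic. Throughout the paper, $C$ and $c$ denote positive constants which depend only on the fixed maps and sets and may change from line to line.

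**Definition 2.1.** A continuous function $f$ is $(C_0,\alpha)$-*good* on an open set $V$ if, for every open ball $B\subset V$ and every $\delta>0$,

$$\operatorname{mes}\{\xi\in B: |f(\xi)|<\delta\sup_B|f|\}\le C_0\delta^\alpha\operatorname{mes}B.$$

We use the following two results from the literature.

**Theorem 2.2** (Kleinbock and Margulis).

a) *Let $\mathcal V$ be a finite-dimensional space of analytic functions on $\Omega$. Every point of $\Omega$ has a neighbourhood on which all members of $\mathcal V$ are $(C_0,\alpha)$-good, with common constants $C_0,\alpha>0$.*

b) *Let $B\subset\mathbb R^s$ be an open ball, and let $\tilde B$ be the concentric ball with $3^l$ times its radius. Let $L(\xi)$, $\xi\in\tilde B$, be a continuous family of injective linear maps from $\mathbb R^l$ into a euclidean space. For a nonzero subgroup $\Gamma\subset\mathbb Z^l$, let $\psi_\Gamma(\xi)$ be the covolume of $L(\xi)\Gamma$ in its linear span. Suppose that every $\psi_\Gamma$ is $(C_0,\alpha)$-good on $\tilde B$ and satisfies $\sup_B\psi_\Gamma\ge\rho$, where $0<\rho\le1/l$. Then, for all $\delta>0$,*

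$$\operatorname{mes}\{\xi\in B: |L(\xi)k|<\delta\text{ for some }k\in\mathbb Z^l\setminus\{0\}\}\le C(\delta/\rho)^\alpha\operatorname{mes}B,$$

*where $C$ depends only on $l,s,C_0,\alpha$.*

*Proof.* Part a) is [10, Proposition 3.4], applied to a basis $1,f_1,\ldots,f_r$ of $\mathcal V+\mathbb R$. Its hypothesis, that the derivatives of $(f_1,\ldots,f_r)$ at the given point span $\mathbb R^r$, follows from analyticity. Part b) is [10, Theorem 5.2], applied to the matrix $(L^TL)^{1/2}$; for the form with euclidean norms see [1, Theorem 6.2]. □

**Lemma 2.3.** *Let $g,\ell_1,\ldots,\ell_d:\Omega\to\mathbb R^d$ be analytic. Assume that $g(\Omega)$ lies in no affine hyperplane and that $\det(\ell_1,\ldots,\ell_d)\not\equiv0$. Put*

$$\Pi(k)=\prod_{i=1}^d\max(1,|\ell_i(\xi)\cdot k|).$$

*There are $\alpha,A_0>0$ such that, for $0<\tau\le1$, all $\xi\in K_0$ outside a set of measure at most $C\tau^\alpha$ satisfy*

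$$\langle g(\xi)\cdot k\rangle\ge\frac{c\,\tau}{\Pi(k)\,(\log 2\Pi(k))^{A_0}}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\}. \tag{2.1}$$

*Proof.* Let $H_1,\ldots,H_d\ge1$ and $0<\delta\le1$, and put $H_0=\delta/(H_1\cdots H_d)$. Let $S(H,\delta)$ be the set of $\xi\in K_0$ for which some integer vector $k\ne0$ satisfies

$$\langle g\cdot k\rangle\le H_0,\qquad |\ell_i\cdot k|\le H_i\quad(i=1,\ldots,d).$$

We first prove that

$$\operatorname{mes}S(H,\delta)\le C\delta^\alpha, \tag{2.2}$$

with $C$ and $\alpha$ independent of $H$ and $\delta$.

On $\mathbb R^{d+1}$ consider the linear forms $f_0=k_0+g\cdot k$ and $f_i=\ell_i\cdot k$. Put $\mu=\delta^{1/(d+1)}$. For $\kappa>0$ define the injective map

$$L(\xi)(k_0,k)=\mu\,(f_0/H_0,\ldots,f_d/H_d,\ \kappa k_0,\ \kappa k)\in\mathbb R^{2d+2}.$$

Each $\psi_\Gamma^2$ is a Gram determinant, and hence a polynomial of degree at most $2d+2$ in the components of $g,\ell_1,\ldots,\ell_d$. These polynomials form a fixed finite-dimensional space. By Theorem 2.2a), $K_0$ is covered by finitely many balls $B$, with $\tilde B\subset\Omega$, such that all $\psi_\Gamma$ are good on $\tilde B$. The balls and the constants are independent of $\Gamma,H,\delta,\kappa$. Fix one of these balls.

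Let $\Gamma$ have rank $r$, and let $\mathbf k\in\bigwedge^r\mathbb Z^{d+1}$ be the exterior product of a basis of $\Gamma$. For $I\subset\{1,\ldots,d\}$ with $r-1$ elements, let $f_I$ be the exterior product of the $f_i$, $i\in I$. The number $\psi_\Gamma$ is the norm of $(\bigwedge^rL)\mathbf k$. Since $H_0\prod_{i\in I}H_i\le\delta\le\mu^r$, inspection of the coordinates of this vector gives

$$\psi_\Gamma\ge\max_I\frac{\mu^r|(f_0\wedge f_I)(\mathbf k)|}{H_0\prod_{i\in I}H_i}\ge\max_I|(f_0\wedge f_I)(\mathbf k)|. \tag{2.3}$$

The supremum over $B$ of the last expression is a seminorm on $\bigwedge^r\mathbb R^{d+1}$ which does not involve $H,\delta,\kappa$. We claim that it is a norm. Suppose it vanishes at $\mathbf k$. On a nonempty open subset of $B$ the forms $f_0,\ldots,f_d$ are a basis, and there the contraction of $\mathbf k$ with $f_0(\xi)$ is zero. By analyticity and the hypothesis on $g$, the forms $f_0(\xi)$, for $\xi$ in this open subset, span the dual space. Thus all contractions of $\mathbf k$ vanish, and $\mathbf k=0$.

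A norm is bounded below on nonzero integer vectors. So (2.3) gives $\sup_B\psi_\Gamma\ge\rho$ for a fixed $\rho>0$, and Theorem 2.2b) applies. It bounds by $C\delta^\alpha$, with a new $\alpha>0$, the measure of the set of $\xi\in B$ for which $L(\xi)\mathbb Z^{d+1}$ contains a nonzero vector shorter than $\mu\sqrt{d+2}$. These sets increase as $\kappa\downarrow0$, and their union contains $S(H,\delta)\cap B$. This proves (2.2).

Now take $H_i=2^{r_i}$ with integers $r_i\ge0$, and

$$\delta=\tau(1+r_1+\cdots+r_d)^{-A_0},\qquad A_0=(d+1)/\alpha.$$

By (2.2), the union of the corresponding sets $S(H,\delta)$ has measure at most $C\tau^\alpha$. Let $\xi$ lie outside this union and let $k\neq0$. Choose $H_i$ to be the least power of two which is at least $\max(1,|\ell_i\cdot k|)$. Then $H_1\cdots H_d\le2^d\Pi(k)$ and $\langle g\cdot k\rangle>H_0$, which gives (2.1). □

The next estimate is a standard consequence of the divergence theorem (cf. [13]).

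**Lemma 2.4.** *Let $P\subset\mathbb R^d$ be a $d$-dimensional convex polytope. Its indicator function has a Fourier transform satisfying*

$$|\hat1_P(k)|\le C\sum\ \prod_{i=1}^d\frac1{\max(1,|\pi_ik|)}. \tag{2.4}$$

*The sum extends over the chains of faces $P_0\subset\cdots\subset P_d=P$ with $\dim P_i=i$, and $\pi_i$ is the orthogonal projection onto the linear space parallel to $P_i$. The constant depends only on $d$ and on a bound for the diameter of $P$.*

*Proof.* We prove the corresponding bound for the integral of $e^{-2\pi ik\cdot\theta}$ over a face $P_r$, by induction on $r$. The case $r=0$ is trivial. If $|\pi_rk|\le1$, all factors equal one, and the integral is bounded by the volume of $P_r$. Otherwise, apply the divergence theorem in $P_r$ to the field $e^{-2\pi ik\cdot\theta}\pi_rk$. It bounds the integral by $(2\pi|\pi_rk|)^{-1}$ times the sum of the absolute values of the integrals over the facets of $P_r$. □

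**Theorem 2.5.** *Let $g,u_1,\ldots,u_l:\Omega\to\mathbb R^d$ be analytic, suppose that $g(\Omega)$ lies in no affine hyperplane, and let $D>0$. There are $\alpha,A>0$ such that, for $0<\tau\le1$, all $\xi\in K_0$ outside a set of measure at most $C\tau^\alpha$ have the following property.*

*Let $T\ge2$ be an integer, let $\theta^0\in\mathbb R^d$, and let*

$$P=\{\theta: u_i(\xi)\cdot\theta\in I_i,\ i=1,\ldots,l\}$$

*have diameter at most $D$, where the $I_i$ are arbitrary intervals. Then the number $N_T(P)$ of pairs $(t,k)\in\mathbb Z\times\mathbb Z^d$ with $|t|\le T$ and $\theta^0+tg(\xi)+k\in P$ satisfies*

$$|N_T(P)-(2T+1)\operatorname{mes}P|\le C\tau^{-1}(\log T)^A. \tag{2.5}$$

*Proof.* Add the unit vectors of $\mathbb R^d$ to the list of the $u_i$. Consider an ordered $d$-tuple from the list whose determinant is not identically zero. Form the matrix having these vectors as rows, and let $\ell_1,\ldots,\ell_d$ be the columns of its adjugate. Lemma 2.3 applies to these functions. We remove its exceptional set for each of the finitely many tuples, and fix a remaining $\xi$.

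We may assume that $P\ne\emptyset$, and omit the constraints with $u_i(\xi)=0$. We include among the constraints those of a cube of side $D$ containing $P$. Let $P^+$ and $P^-$ be the closed polytopes obtained by moving all bounding hyperplanes a distance $1/T$ outwards and inwards, respectively. They lie in a cube of side $D+1$, so their measures differ by at most $C/T$.

If $P^-$ has no interior, its Fourier transform vanishes. In a chain of faces of a full-dimensional $P^\pm$, each $P_{i-1}$ is cut out of $P_i$ by a bounding hyperplane. Hence there are linearly independent vectors $u_{j_1}(\xi),\ldots,u_{j_d}(\xi)$ such that $P_{d-r}$ is parallel to the orthogonal complement of the first $r$ of them. For this tuple, $\ell_i$ is parallel to $P_{d-i+1}$, so that $|\ell_i\cdot k|\le C|\pi_{d-i+1}k|$. The number of chains is bounded, and Lemma 2.4 yields

$$|\hat1_{P^\pm}(k)|\le C\sum_{\text{tuples}}\Pi(k)^{-1}. \tag{2.6}$$

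Let $\chi\ge0$ be a fixed smooth function with integral one and support in $|\theta|\le1/2$, and put $\chi_T(\theta)=T^d\chi(T\theta)$. Then

$$1_{P^-}*\chi_T\le1_P\le1_{P^+}*\chi_T.$$

By Poisson summation, $N_T(P)$ lies between the two numbers

$$\sum_{k\in\mathbb Z^d}\hat1_{P^\pm}(k)\,\hat\chi(k/T)\sum_{|t|\le T}e^{2\pi ik\cdot(\theta^0+tg)}.$$

The term $k=0$ equals $(2T+1)\operatorname{mes}P+O(1)$. Since $|\hat\chi(k/T)|\le C(T/|k|)^{2d+1}$, the terms with $|k|>T^2$ contribute $O(1)$. The inner sum is at most $1/(2\langle g\cdot k\rangle)$ in absolute value. In view of (2.6), it remains to show for each tuple that

$$\sum_{0<|k|\le T^2}\frac1{\Pi(k)\langle g\cdot k\rangle}\le C\tau^{-1}(\log T)^{A_0+d+1}. \tag{2.7}$$

Classify these $k$ by the least powers of two $H_i\ge\max(1,|\ell_i\cdot k|)$. There are at most $C(\log T)^d$ classes. Fix one, and put $H=H_1\cdots H_d\le CT^{2d}$. Its members satisfy $\Pi(k)\ge2^{-d}H$.

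If $k\ne k'$ each belong to the class or are zero, then $\Pi(k-k')\le2^dH$. By (2.1), the points $g\cdot k$ modulo one, together with zero, are therefore separated by at least

$$\delta=c\,\tau H^{-1}(\log T)^{-A_0}.$$

There are at most $CT^{2d}$ of them, so the sum of $1/\langle g\cdot k\rangle$ over the class is at most $C\delta^{-1}\log T$. The class thus contributes at most $C\tau^{-1}(\log T)^{A_0+1}$, and (2.7) follows. □

## 3. The Effect of Averaging on Rounding Errors

From now on $\|\cdot\|$ is the maximum norm or the operator norm induced by it. We use binary floating-point numbers with $p$ significant bits and unrestricted exponent, and put $\varepsilon=2^{-p}$. Rounding to nearest, with ties to even, is denoted by $\operatorname{rn}$. It satisfies $|\operatorname{rn}(s)-s|\le\varepsilon|s|$.

For a power of two $q$, let $R_q(s)$ be the multiple of $q$ nearest to $s$, where a tie is decided in favour of the multiple of $2q$. Then

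$$\operatorname{rn}(s)=\varepsilon R_q(s/\varepsilon)\qquad\text{if }q/2<|s|<q, \tag{3.1}$$

$$R_q(-s)=-R_q(s),\qquad R_q(s+2q)=R_q(s)+2q. \tag{3.2}$$

**Definition 3.1.** A *program* on a connected open set $U\subset\mathbb R^N$ is a list of functions $v=(v_1,\ldots,v_m)$ on $U$. The first $N$ are the inputs $v_j(y)=y_j$. Each later one is obtained by a step $v_j=\phi_j(v_1,\ldots,v_{j-1})$ of one of the following kinds:

a) an affine function of earlier values, such as $v_i\pm v_l$, $v_i+1$ or $v_i/3$;

b) a product $v_iv_l$, or a quotient $v_i/v_l$ with $v_l\ne0$ on $U$;

c) $\varphi(v_i)$, where $\varphi$ is analytic and not affine on an open interval containing $v_i(U)$.

The *computed values* are $\hat v_j=\operatorname{rn}(y_j)$ for $j\le N$, and $\hat v_j=\operatorname{rn}(\phi_j(\hat v_1,\ldots,\hat v_{j-1}))$ for $j>N$.

Thus the program receives floating-point arguments only, and each step is correctly rounded. Constants belong to the steps and are exact. A number which must be rounded before use is to be treated as an input.

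On a compact subset of $U$, induction on $j$ shows that for large $p$ the computed values are defined and that

$$w(y)=(\hat v(y)-v(y))/\varepsilon\quad\text{satisfies}\quad\|w(y)\|\le C. \tag{3.3}$$

A number is called *dyadic* if it is an integer divided by a power of two.

**Definition 3.2.** A program is *balanced* if no $v_j$ is constant and the affine hull of $v(U)\subset\mathbb R^m$ has the form $b+E$, where $b$ has dyadic coordinates and the linear space $E$ is spanned by rational vectors.

**Theorem 3.3.** *A program in which no $v_j$ is constant is balanced in each of the following cases.*

a) *It uses only $+,-,\times$ and dyadic constants.*

b) *It uses only $+,-,\times,/$ and rational constants, and at some point $y^*\in\mathbb R^N$, not necessarily in $U$, no divisor vanishes and all $v_j$ are dyadic.*

c) *At some point $y^*\in U$ all $v_j$ are dyadic and their partial derivatives of all orders are rational.*

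d) *The affine steps have dyadic coefficients, and the function $1$, the inputs and the results of the other steps are linearly independent over $\mathbb R$.*

*Proof.* By analyticity, $E$ is spanned by the derivatives of positive order of $v$ at any one point of $U$. This gives c), with $b=v(y^*)$. Rational functions satisfy the same affine relations on $U$ as near $y^*$, so the same argument gives b). Case a) follows from b) with $y^*=0$. In case d) the affine hull is the graph of an affine map with dyadic coefficients. □

For the rest of this section we fix a balanced program. Put $c_{ji}(y)=\partial_i\phi_j(v(y))$ for $i<j$, with $c_{ji}=0$ if $j\le N$. Define linear forms on $\mathbb R^m$ by

$$\nu_j(\theta)=\theta_j-\sum_{i<j}c_{ji}(y)\theta_i. \tag{3.4}$$

Let $S$ be the set of indices of the inputs and of the steps of kinds b) and c).

**Lemma 3.4.** *If $j\notin S$, then $\nu_j$ is independent of $y$ and vanishes on $E$. If $j\in S$, then the restriction of $\nu_j$ to $E$ is nonzero for some $y\in U$.*

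*Proof.* For an affine step the function $\nu_j(v)$ is constant, which proves the first assertion. For an input we have $\nu_j(\theta)=\theta_j$, and $v_j$ is not constant.

For the remaining steps, let a prime on $v$ denote differentiation in a direction $\omega\in\mathbb R^N$. Then $v''\in E$. By the chain rule, $\nu_j(v'')$ equals

$$2v_i'v_l',\qquad -2v_j'v_l'/v_l,\qquad\text{or}\qquad\varphi''(v_i)(v_i')^2$$

for a product, a quotient, or a step of kind c), respectively. Each factor is an analytic function on $U\times\mathbb R^N$ which is not identically zero, because no component of $v$ is constant. The same therefore holds for their product. □

For an integer $T$, a point $y$ and a direction $\omega$, we consider the mean

$$\bar v_T(y,\omega)=\frac1{2T+1}\sum_{t=-T}^T\hat v(y_t),\qquad\text{where }\ \|y_t-y-t\varepsilon\omega\|\le\varepsilon/T. \tag{3.5}$$

The estimates below hold for every choice of the $y_t$ within this tolerance.

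**Theorem 3.5.** *Let the program be balanced and let $K\subset U$ be compact. There are positive constants $C,A,\alpha,p_0$ and, for each $0<\tau\le1/2$, a set $X_\tau\subset K\times[-1,1]^N$ of measure at most $C\tau^\alpha$, such that*

$$\|\bar v_T(y,\omega)-v(y)\|\le C\tau^{-m-1}\,\frac{\varepsilon(\log T)^A}{T} \tag{3.6}$$

*whenever $(y,\omega)\in(K\times[-1,1]^N)\setminus X_\tau$, $p\ge p_0$ and $2\le T\le\varepsilon^{-1/3}$. The set $X_\tau$ depends on neither $p$ nor $T$. In particular, (1.4) holds for almost every $(y,\omega)$, with a constant depending on the pair.*

*Proof.* Let $Q$ be a power of two which exceeds all $|v_j|$ on $K$. Since $E$ is rational,

$$\Lambda=E\cap2Q\mathbb Z^m$$

is a lattice of full rank $d$ in $E$. We measure lengths and volumes in $E$ by identifying a basis of $\Lambda$ with the standard basis of $\mathbb R^d$. The symbols $\theta_1,\ldots,\theta_m$ continue to denote coordinates in $\mathbb R^m$. Since $b$ is dyadic, we may take $p_0$ so large that

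$$b/\varepsilon\in2Q\mathbb Z^m. \tag{3.7}$$

*Step 1. The exceptional set.* Put $g(y,\omega)=Dv(y)\omega$. The range of $g$ on $\Omega=U\times\mathbb R^N$ contains zero and spans $E$, so it lies in no affine hyperplane of $E$. We apply Theorem 2.5 to this $g$, with $K_0=K\times[-1,1]^N$ and with the linear forms $\nu_j$ $(j\in S)$ and $\theta_1,\ldots,\theta_m$ on $E$. The constant $D$ is specified in Step 2.

Let $X_\tau$ consist of the exceptional set of that theorem and of the pairs for which one of the following holds:

- some $|v_j(y)|$ is within $\tau$ of zero or of a power of two;
- for some $j\in S$, the restriction of $\nu_j$ to $E$ has norm at most $\tau$.

The first condition implies $|v_j(y)-s|\le2\tau$ for one of $O(\log(1/\tau))$ numbers $s$. On a fixed ball, $\sup|v_j-s|$ is bounded below independently of $s$, because $v_j$ is not constant. We apply Theorem 2.2a) to the span of $1$ and $v_j$. For the second condition we apply it to the squared norm of the restriction, which is not identically zero by Lemma 3.4. After decreasing $\alpha$ we obtain $\operatorname{mes}X_\tau\le C\tau^\alpha$.

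Fix $(y,\omega)\notin X_\tau$. Let $q_j$ be the power of two with $q_j/2<|v_j(y)|<q_j$. Then $\tau<q_j\le Q$.

*Step 2. A periodic model of the errors.* For $\theta\in E$ define $Z(\theta)\in\mathbb R^m$ recursively by

$$Z_j=R_{q_j}\Bigl(\theta_j+\sum_{i<j}c_{ji}(y)(Z_i-\theta_i)\Bigr)=R_{q_j}\Bigl(\nu_j(\theta)+\sum_{i<j}c_{ji}(y)Z_i\Bigr), \tag{3.8}$$

and put $w^*(\theta)=Z(\theta)-\theta$. By induction, $\|w^*\|\le W$ for a constant $W$ depending only on the program and $K$. By (3.2), $w^*$ is odd and $\Lambda$-periodic. Consequently

$$\int_{E/\Lambda}w^*(\theta)\,d\theta=0. \tag{3.9}$$

We call a nonempty level set $P_Z=\{\theta\in E:Z(\theta)=Z\}$ a *cell*. For $j\notin S$, the last expression in (3.8) does not involve $\theta$, by Lemma 3.4. A cell is therefore described by the inequalities

$$|\nu_j(\theta)-\nu_j(Z)|\le q_j/2\qquad(j\in S), \tag{3.10}$$

some of which are strict. Since $\|w^*\|\le W$, the cells have diameter at most a fixed $D$.

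Translation by $\Lambda$ permutes the cells. Every cell has a translate meeting a fixed fundamental parallelepiped, and the corresponding $Z$ is a bounded point of $\prod_jq_j\mathbb Z$. Hence there are at most $C\tau^{-m}$ cells modulo $\Lambda$.

Put

$$\theta^t=(v(y)-b)/\varepsilon+t\,g(y,\omega)\in E.$$

The part of a cell on which $w_i^*\le s$ is obtained by adding the inequality $\theta_i\ge Z_i-s$ to (3.10). Theorem 2.5 applies to it. Summing over the cells modulo $\Lambda$, we get for every $s$

$$\Bigl|\#\{|t|\le T:w_i^*(\theta^t)\le s\}-(2T+1)\operatorname{mes}\{\theta\in E/\Lambda:w_i^*(\theta)\le s\}\Bigr|\le C\tau^{-m-1}(\log T)^A.$$

Integration over $-W\le s\le W$, together with (3.9), gives

$$\Bigl\|\sum_{|t|\le T}w^*(\theta^t)\Bigr\|\le C\tau^{-m-1}(\log T)^A. \tag{3.11}$$

*Step 3. Comparison with the computation.* We shall show that

$$\Bigl\|\sum_{|t|\le T}w(y_t)\Bigr\|\le C\tau^{-m-1}(\log T)^A. \tag{3.12}$$

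For large $p$, all $y_t$ lie in a fixed compact neighbourhood of $K$ in $U$. In the run with argument $y_t$, let $s_j$ be the number which is rounded to give $\hat v_j$. By (3.3) we have $|s_j-v_j(y)|\le C\varepsilon T\le C_1/T$ for a constant $C_1$. If $T\le C_1/\tau$, then (3.12) follows at once from (3.3).

Suppose that $T>C_1/\tau$. Then $q_j/2<|s_j|<q_j$. Put $\hat Z=(\hat v(y_t)-b)/\varepsilon$. From (3.1), (3.2) and (3.7) we obtain

$$\hat Z_j=R_{q_j}\bigl((s_j-b_j)/\varepsilon\bigr). \tag{3.13}$$

Since $\varepsilon T^2\le1/T$, Taylor's formula gives

$$(v(y_t)-b)/\varepsilon=\theta^t+O(1/T),\qquad w(y_t)=\hat Z-\theta^t+O(1/T), \tag{3.14}$$

and also

$$s_j=v_j(y_t)+\varepsilon\sum_{i<j}c_{ji}(y)w_i(y_t)+O(\varepsilon^2T).$$

Inserting these expressions in (3.13), we find

$$\hat Z_j=R_{q_j}\Bigl(\nu_j(\theta^t)+\sum_{i<j}c_{ji}(y)\hat Z_i+\rho_j\Bigr),\qquad|\rho_j|\le C_2/T, \tag{3.15}$$

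with a constant $C_2$.

For $j\notin S$, formula (3.15) holds with $\rho_j=0$. Indeed, $b$ lies in the affine hull of $v(U)$, so $b_j=\phi_j(b_1,\ldots,b_{j-1})$. Hence $(s_j-b_j)/\varepsilon=\sum_ic_{ji}\hat Z_i$ exactly, while $\nu_j(\theta^t)=0$. This is important because in an affine step exact ties can occur with positive frequency.

Call $\theta\in E$ *critical* if

$$|\nu_j(\theta)-\nu_j(Z(\theta))|\ge q_j/2-C_2/T\qquad\text{for some }j\in S.$$

If $\theta^t$ is not critical, then (3.8), (3.15) and induction on $j$ show that $\hat Z=Z(\theta^t)$. In that case $w(y_t)=w^*(\theta^t)+O(1/T)$ by (3.14).

The critical part of a cell is a union of at most $2m$ sets. Each is obtained from (3.10) by confining one $\nu_j$ to an interval of length at most $C_2/T$. By Step 1, each has measure at most $C/(\tau T)$. Theorem 2.5 now shows that $\theta^t$ is critical for at most $C\tau^{-m-1}(\log T)^A$ values of $t$. For these values we use the boundedness of $w$ and $w^*$. Together with (3.11), this proves (3.12).

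Finally, the terms linear in $t$ cancel in the mean of the exact values. By (3.14), this mean is $v(y)+O(\varepsilon/T)$. Since $\hat v=v+\varepsilon w$, (3.6) follows from (3.12). □

Theorem 3.5 cannot be applied directly to Newton's method. The iterates approach a zero of some of the $v_j$, and a neighbourhood of such a point belongs to the exceptional set. We therefore form the means at random points some distance away, and interpolate.

**Definition 3.6.** Let $y\in U$. Choose $\zeta$ and $\omega$ independently and uniformly in $[-1,1]^N$, and form, with an error of at most $\varepsilon/T$, the vector

$$\sum_{0<|k|\le p}\lambda_k\,\bar v_T(y+kp^{-2}\zeta,\ \omega),\qquad\lambda_k=(-1)^{k+1}\binom{2p}{p+k}\Big/\binom{2p}{p}. \tag{3.16}$$

The *averaged value* $\tilde v_T(y)$ is the componentwise median of $8p+1$ independent copies of this vector.

An averaged value requires $(8p+1)\,2p\,(2T+1)\le45p^2T$ runs of the program when $T\ge2$. Each component uses only the corresponding computed component, so no access to intermediate results is needed. For large $p$ the tolerances in (3.5) and (3.16) are met by fixed-point numbers with $2p$ fractional bits. These longer numbers serve only to form arguments and sums; they never enter the program.

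**Theorem 3.7.** *Let the program be balanced and let $K\subset U$ be compact. There are $A\ge1$ and $p_0$ such that, for every $y\in K$, $p\ge p_0$ and $2\le T\le\varepsilon^{-1/3}$, the inequality*

$$\|\tilde v_T(y)-v(y)\|\le p^A\varepsilon/T \tag{3.17}$$

*holds with probability at least $1-\varepsilon$.*

*Proof.* The nodes in (3.16) are within $1/p$ of $y$. For large $p$ they lie in a fixed compact neighbourhood $K'\subset U$ of $K$.

Put $f(s)=v_j(y+sp^{-2}\zeta)$. Up to sign, $f(0)-\sum\lambda_kf(k)$ is the central difference of $f$ of order $2p$, divided by $\binom{2p}p$. Cauchy's estimates for $v$ on $K'$ therefore give, for large $p$,

$$\Bigl|f(0)-\sum_{0<|k|\le p}\lambda_kf(k)\Bigr|\le\max_{|s|\le p}|f^{(2p)}(s)|\le C\,(2p)!\,(Cp^{-2})^{2p}\le\varepsilon^2. \tag{3.18}$$

Apply Theorem 3.5 to $K'$ with $\tau=p^{-(2N+2)/\alpha}$. For $k\ne0$, the pair $(y+kp^{-2}\zeta,\omega)$ has a probability density bounded by $p^{2N}$. The probability that any of the $2p$ pairs belongs to $X_\tau$ is thus at most

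$$2p\cdot p^{2N}\cdot C\tau^\alpha=2C/p\le1/4.$$

If none does, we use (3.6), (3.18), $|\lambda_k|\le1$ and $\log T\le p$. They show that one copy of (3.16) has error at most $p^A\varepsilon/T$, for a new constant $A$.

The median obeys this bound whenever more than half of the copies do. By Hoeffding's inequality, the opposite event has probability at most $e^{-(8p+1)/8}\le\varepsilon$. □

## 4. Analysis of Averaged Newton-Like Methods

Write the input as $y=(x,a)$, where $x\in\mathbb R^n$ contains the unknowns and $a\in\mathbb R^{N-n}$ the data. Let the components of $F(x,a)$ be among the values $v_j$ of a balanced program, and let $J$ be the derivative of $F$ with respect to $x$.

Fix a compact set $K\subset U$, a number $\rho>0$, and a bound $\gamma$ on $K$ for the second derivative of $F$ with respect to $x$. A *problem* is a triple $(a,z,x_0)$ such that

- $F(z,a)=0$ and $J(z,a)$ is nonsingular;
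- $(x,a)\in K$ whenever $\|x-z\|\le\rho$;
- $\|x_0-z\|\le\rho/2$.

The problem may depend on $p$, and $\beta=\|J(z,a)^{-1}\|$ may grow with $p$. All constants below are independent of the problem. We omit $a$ from the notation.

Let $A$ be the constant of Theorem 3.7. For an integer $2\le T\le\varepsilon^{-1/3}$ put

$$h=(\varepsilon/T)^{1/2},\qquad\eta=p^A\varepsilon/T=p^Ah^2. \tag{4.1}$$

Note that $\varepsilon/h\le\varepsilon^{1/3}$.

**Definition 4.1.** Let $\tilde F_T$ denote the averaged value of $F$, with fresh random choices at each point, and let $e^j$ be the $j$-th unit vector. The *averaged Newton-like method* $N_T$ is given by

$$M_ke^j=\frac{\tilde F_T(x_k+he^j)-\tilde F_T(x_k)}h\qquad(j=1,\ldots,n), \tag{4.2}$$

$$x_{k+1}=\operatorname{rn}\bigl(x_k-(M_k+\Delta_k)^{-1}\tilde F_T(x_k)\bigr), \tag{4.3}$$

where the $\Delta_k$ are arbitrary matrices with $\|\Delta_k\|\le h$.

The matrix $\Delta_k$ allows for the errors in the linear subproblem. For bounded $M_k$ and fixed $n$, rounding that subproblem to working precision and solving it by gaussian elimination with pivoting gives a backward error $O(\varepsilon)$. This is admissible for large $p$.

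The following quantity plays the part of the solvability number in [3].

**Definition 4.2.** The *solvability number* of $N_T$ for a given problem is

$$\sigma=8\beta\bigl(\gamma\|x_0-z\|+4np^Ah\bigr). \tag{4.4}$$

The problem is *solvable* by $N_T$ if $\sigma\le1$.

**Theorem 4.3.** *Let $F$ be given by a balanced program. There is a $p_0$, depending only on the program and on $K,\rho,\gamma$, such that the following holds for $p\ge p_0$ and $2\le T\le\varepsilon^{-1/3}$. If a problem is solvable by $N_T$, then with probability at least $1-(n+1)(p+1)\varepsilon$ the iterates $x_1,\ldots,x_{p+1}$ are defined and*

$$x_{p+1}=\operatorname{rn}(z+\delta z),\qquad\|\delta z\|\le2p^A\,\frac{\beta\varepsilon}T. \tag{4.5}$$

*The number of runs of the program is at most $45(n+1)(p+1)p^2T$.*

*Proof.* The method uses $(n+1)(p+1)$ averaged values, which gives the count. We apply Theorem 3.7 to each of them, conditionally on the earlier ones. With the stated probability, all those taken at points of $K$ have error at most $\eta$. We assume this from now on.

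Put $e_k=\|x_k-z\|$ and $r=2\varepsilon\|z\|+2\beta\eta$. Since $\sigma\le1$, we have $\beta\eta\le h/32$. Hence $r\le h$ for large $p$. We prove by induction that

$$e_k\le6^{-k}e_0+\tfrac45r. \tag{4.6}$$

Suppose that (4.6) holds for some $k\le p$. Then $e_k\le e_0+h$, and for large $p$ the points used in (4.2) lie within $\rho$ of $z$. The matrix $M=M_k+\Delta_k$ satisfies

$$\|M-J(x_k)\|\le n\Bigl(\frac{\gamma h}2+\frac{2\eta}h\Bigr)+h\le3np^Ah.$$

For large $p$ it follows that

$$\beta\|M-J(z)\|\le\beta(3np^Ah+\gamma e_k)\le\sigma/8\le1/8. \tag{4.7}$$

Thus $M$ is nonsingular and $\|M^{-1}\|\le8\beta/7$. Let $x'$ be the vector which is rounded in (4.3). Then

$$M(x'-z)=(M-J(x_k))(x_k-z)+\bigl[J(x_k)(x_k-z)-F(x_k)\bigr]+\bigl[F(x_k)-\tilde F_T(x_k)\bigr],$$

and therefore

$$\|x'-z\|\le\tfrac87\beta\bigl[(3np^Ah+\gamma e_k)e_k+\eta\bigr]. \tag{4.8}$$

By (4.7), the right-hand side is at most $e_k/7+8\beta\eta/7$. Consequently

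$$e_{k+1}\le\varepsilon\|z\|+(1+\varepsilon)\|x'-z\|\le\tfrac16e_k+\tfrac23r,$$

which completes the induction.

We have $\beta\ge1/\max_K\|J\|$ and $\eta\ge\varepsilon^{4/3}$, whereas $6^{-p}e_0\le\rho\varepsilon^2$. So (4.6) gives $e_p\le r\le h$ for large $p$. Then

$$(3np^Ah+\gamma e_p)e_p\le4np^Ahr=8n\|z\|\frac\varepsilon h\,\eta+8np^Ah\beta\,\eta\le\tfrac14\eta+\tfrac14\eta.$$

Inserting this in (4.8) with $k=p$, we obtain $\|x'-z\|\le2\beta\eta$, which is (4.5). □

Apart from the term $\delta z$, the result (4.5) is the correctly rounded solution. Two choices of $T$ give the statements made in the introduction.

**Corollary 4.4.** *Let $F$ be given by a balanced program, let $p$ be sufficiently large, and consider a problem with $\beta\gamma\|x_0-z\|\le1/16$. Each of the following holds with probability at least $1-(n+1)(p+1)\varepsilon$.*

a) *If $\beta\le p^{-A-1}\varepsilon^{-2/3}$ and $T=\lfloor\varepsilon^{-1/3}\rfloor$, then*

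$$\|x_{p+1}-z\|\le\varepsilon\|z\|+3p^A\beta\,\varepsilon^{4/3}.$$

b) *If $\beta\le p^{-A-2}\varepsilon^{-1/3}$ and $T=\lceil p^{A+1}\beta\rceil$, then*

$$\|x_{p+1}-z\|\le\varepsilon\,(\|z\|+3/p),$$

*and the program is run $O(p^{A+4}\beta)$ times.*

*Proof.* In both cases $2\le T\le\varepsilon^{-1/3}$ for large $p$. Moreover, $p^A\beta h\le2/p$ in case a), and $p^A\beta h\le\varepsilon^{1/6}$ in case b). Hence $\sigma\le1$ for large $p$. By (4.5),

$$\|x_{p+1}-z\|\le\varepsilon\|z\|+2(1+\varepsilon)p^A\beta\varepsilon/T,$$

and both bounds follow. □

## 5. Some Examples

The first two examples illustrate the scope of the results. The others concern the rate and the hypotheses.

**1. Polynomial systems.** Let the coefficients of a polynomial system be the data, and let the polynomials be evaluated term by term or by Horner's rule. By Theorem 3.3a) the program is balanced. This includes the residual of a linear system.

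As an ill-conditioned instance, take $F=(x^2-a_1x)+a_2$, with two real zeros near $1$ at a distance $\delta$ from each other. Here $\beta=1/\delta$ and $\gamma=2$. If $\delta$ is much smaller than $\varepsilon^{1/2}$, the values of $F$ between the zeros are far below the rounding level of one evaluation. Nevertheless, Corollary 4.4a) applies down to $\delta=p^{A+1}\varepsilon^{2/3}$. From a starting point within $\delta/32$ of either zero, it finds that zero with error $o(\delta)$.

**2. A transcendental system.** The test problem used in [3] is due to Gheri and Mancino [6]:

$$f_i=140x_i+(i-5)^3+\sum_{j\ne i}z_{ij}\bigl(\sin^5(\log z_{ij})+\cos^5(\log z_{ij})\bigr),\qquad z_{ij}=\sqrt{x_j^2+a_{ij}},$$

where $1\le i,j\le10$ and $a_{ij}=i/j$. Regard the $a_{ij}>0$ as data, and evaluate the formula as written, with correctly rounded elementary functions. No intermediate result is constant. At $x=0$, $a_{ij}=1$, all intermediate results are dyadic and all their derivatives are rational. The program is therefore balanced by Theorem 3.3c).

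**3. The rate $1/T$ cannot be improved for means.** Let $v_j$ be nonconstant and have no zero on a closed ball $B\subset U$. For large $p$, all values $\hat v_j$ computed in a fixed small neighbourhood of $B$ are multiples of $q\varepsilon$, for a fixed power of two $q$. A mean of $2T+1$ of them is a multiple of $q\varepsilon/(2T+1)$, however the arguments are chosen.

The function $v_j$ maps Lebesgue measure on $B$ to an absolutely continuous measure. Hence the proportion of $y\in B$ for which $v_j(y)$ is farther than $q\varepsilon/(8T+4)$ from all these multiples tends to $1/2$ as $p\to\infty$. Thus (3.6) is sharp up to its logarithmic factor. We do not claim that the exponent $4/3$ in (1.5) is optimal among all methods.

**4. The dyadic condition cannot be omitted.** Consider the program

$$f(x)=x/3+(x+1)/3,\qquad 5<x<11/2.$$

No intermediate result is constant, and $E$ is rational. The two quotients differ by $1/3$, so the affine hull contains no dyadic point.

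Put $s=2\varepsilon$. A floating-point argument has the form $4Xs$ with an integer $X$, and $x+1=4(X+2^{p-3})s$ is computed exactly. The first quotient is rounded to a multiple of $s$. The second quotient and the sum are rounded to multiples of $2s$, with ties going to multiples of $4s$. For odd $p$ we have $2^{p-3}\equiv1\pmod3$, and the rounding errors, in units of $s$, are as follows.

| $X \bmod 3$ | first quotient | second quotient | addition | total |
|---|---|---|---|---|
| 0 | $0$ | $2/3$ | $0$ | $2/3$ |
| 1 | $-1/3$ | $-2/3$ | $1$ | $0$ |
| 2 | $1/3$ | $0$ | $1$ | $4/3$ |

For irrational $\omega$, the numbers $(x+t\varepsilon\omega)/(4s)$ are equidistributed modulo $3$, uniformly in $x$ and $p$. The three rows therefore occur equally often in the limit, and the error of rounding the argument has mean zero. For odd $p$ and $T\to\infty$, $T\le\varepsilon^{-1/3}$, the mean (3.5) equals

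$$f(x)+\bigl(\tfrac43+o(1)\bigr)\varepsilon.$$

**5. Constant intermediate results cannot be allowed in general.** Evaluate

$$f(x)=1+\tfrac12\bigl(((x+1)-1)-x\bigr),\qquad1<x<2,$$

in the order shown. Only $+,-,\times$ and dyadic constants occur. For the argument $2X\varepsilon$, with $X\equiv0,1,2,3\pmod4$, the outer bracket is computed as $0,-2\varepsilon,0,2\varepsilon$, respectively. The results are $1,\ 1-\varepsilon,\ 1,\ 1$. Their mean has error $-\varepsilon/4$.

**6. The data must be varied.** Let

$$f(x,a)=(x+a)-\tfrac32,\qquad1<x<\tfrac32,\quad\tfrac18<a<\tfrac14.$$

This program is balanced. Let $a$ be a multiple of $2\varepsilon$ in the given interval. Then $a$ and $a+\varepsilon/2$ are both floating-point numbers, and they produce the same computed value for every $x$ in the interval. From those values alone, $f$ cannot be determined with a guaranteed error below $\varepsilon/4$. This is why the direction $\omega$ in (3.5) moves the data together with the unknowns.
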